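# Minimax Limits of Dynamic Linear Discriminant Analysis with One Change Point per Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Chen and Leng studied high-dimensional Gaussian classification with means and covariances that vary smoothly with a covariate, and raised the case of discontinuous moments. We determine what is possible when the covariate is scalar and each entry of the mean difference, the midpoint and the covariance matrix may have one change point of its own. Assume bounded means, eigenvalues in $[1/\lambda,\lambda]$, a Mahalanobis distance $\Delta$ between constants $B$ and $B'$, and a discriminant direction of $\ell_1$ norm at most $\sqrt\kappa\Delta$. Let the dimension satisfy $p\ge n^2$ and $\log p=n^{o(1)}$, and put $t=\log\{(\lambda+1)/(\lambda-1)\}$. The Bayes risk is then attainable in the minimax sense if and only if $\kappa=n^{o(1)}$. For any sufficiently large fixed $\kappa$, the minimax excess risk is $\exp\{-(2+o(1))\sqrt{t\log n}\}$, slower than every power of $n$. For twice differentiable pieces and $\kappa=n^\gamma$, $0<\gamma<4/5$, the minimax misclassification rate tends to the staircase $\Phi\{-B\tanh(rt)/2\}$, $r=\max\{1,\lfloor1/\gamma-1/2\rfloor\}$, at every continuity point $\gamma$. The lower bounds hold for all classifiers, and a polynomial-time rule attains them.

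**Key Words:** *Bayes rule; Change point; Chebyshev polynomial; Discriminant analysis; Minimax lower bound; Sparsity.*

## 1 Introduction

When two populations drift with a covariate such as time, a good classifier has to drift with them. Jiang, Chen and Leng (2020) proposed a high-dimensional model for this situation. Every entry of the means and of the common covariance matrix is a smooth function of the covariate. At each covariate value the discriminant direction has effective sparsity at most $\kappa$, and its support is free to move. For a scalar covariate they state the rate $\sqrt\kappa(\log p/n)^{2/5}$ for the excess risk, under the condition $\kappa=o\{(n/\log p)^{4/5}\}$. Their closing discussion notes that smoothness fails in some applications and raises the piecewise continuous case.

This paper shows how far the theory can be extended in that direction. We allow each entry a single change point, which we call a break. Every entry then remains easy to estimate, and if all breaks occur at the same place, a polynomial rate survives (Remark 1). If each entry has its own break, the situation is very different. Under the assumptions of Section 3, with $p\ge n^2$ and $\log p=n^{o(1)}$, we prove the following.

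- No classifier converges at a polynomial rate, even when $\kappa$ is a sufficiently large constant. We find the logarithm of the minimax excess risk, including its leading constant.
- No classifier is uniformly consistent when $\kappa=n^\gamma$, however small $\gamma>0$ is. For twice differentiable pieces and $\gamma<4/5$, we find the limit of the minimax misclassification rate outside a discrete set of $\gamma$. It is the worst-case error of a rule limited to about $1/\gamma$ steps of the conjugate gradient method.

A small example shows the mechanism. Take two blocks of $d$ features, with constant unit vectors $x$ and $y$. Let $h\perp x$ and $\xi$ be vectors on the first and second block, with entries $\pm d^{-1/2}$. Let the cross-covariance of the blocks pass through three states, proportional to
$$-yh^T,\qquad \xi x^T,\qquad yh^T .$$
Every entry changes sign exactly once. Yet the three matrices send $x$ to $0$, $\xi$ and $0$. If the mean difference is $x$, the second block helps classification only during the middle period, and the signs of $\xi$ leave no trace outside it.

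There are about $d$ orthogonal choices of $h$, so about $d$ such episodes fit into one well-conditioned matrix. Each new block can in turn drive further blocks. After $r$ rounds there are about $d^r$ episodes, each too short to be learned.

### 1.1 The setup

The covariate $U$ has density $f$ on $[0,1]$. Given $U=u$, the two populations are $X\sim N(\mu_X(u),\Sigma(u))$ and $Y\sim N(\mu_Y(u),\Sigma(u))$ in $\mathbb R^p$. We observe independent samples $(X_i,U_i)$, $i\le n_1$, and $(Y_j,V_j)$, $j\le n_2$, and write $n=n_1+n_2$. Put
$$\delta=\mu_X-\mu_Y,\qquad \mu=(\mu_X+\mu_Y)/2,\qquad \beta=\Sigma^{-1}\delta,\qquad \Delta=(\delta^T\Sigma^{-1}\delta)^{1/2}.$$
A new pair $(Z,U)$ comes from either population with probability $1/2$. The Bayes rule chooses $X$ when $\{Z-\mu(U)\}^T\beta(U)\ge0$, and its risk is $R=E_U\Phi\{-\Delta(U)/2\}$.

For a classifier built from the samples, let $\hat R(u)$ be its error probability given the samples and $U=u$. A break cannot be located exactly, so we measure performance by $\hat R=E_U\hat R(U)$ rather than by a supremum over $u$.

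Three constants determined by the eigenvalue bound $\lambda>1$ occur throughout:
$$t=\log\frac{\lambda+1}{\lambda-1},\qquad \nu=\frac{\lambda+\lambda^{-1}}2=\coth t,\qquad \omega=\frac{\lambda-\lambda^{-1}}2=\frac1{\sinh t}.$$

### 1.2 Existing works

In the static model, Cai and Liu (2011) estimated $\beta$ directly. Cai and Zhang (2019) showed that the minimax excess risk for an $s$-sparse $\beta$ and fixed $\Delta$ has order $s\log p/n$. After Jiang, Chen and Leng (2020), the dynamic model was studied by Bao and Liu (2022), for a smooth $\beta$ with fixed support, and by Ouyang et al. (2024), for a smooth spiked covariance. These analyses assume smoothness and give polynomial rates. We use none of their results.

Coordinate-specific change points have been studied for testing and localization, for example by Jirak (2015) and Bastian et al. (2026). We know of no earlier minimax theory for discriminant analysis with such change points.

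The first step of our staircase is $\Phi\{-B\lambda/(1+\lambda^2)\}$. This is the worst-case error that Bickel and Levina (2004) obtained for the independence rule at condition number $\lambda^2$. The later steps come from the Chebyshev bound for conjugate gradients, whose sharpness is classical (Greenbaum, 1979).

Hard quadratic problems, including tridiagonal ones, are the standard source of lower bounds for first-order methods (Nemirovsky and Yudin, 1983; Nesterov, 2004). See Dereziński, Epperly and Meyer (2026) for recent bounds on matrix–vector algorithms. Those results restrict how an algorithm may access the matrix. Our construction places a tridiagonal chain along every branch of a tree, so that the same obstruction binds an unrestricted statistical procedure.

Our rule combines Chebyshev step sizes (Young, 1953), hard thresholding with enlarged supports (Blumensath and Davies, 2009; Jain, Tewari and Kar, 2014) and difference-based variance estimation (Rice, 1984). The new ingredient in its analysis is Lemma 2, which bounds how many sparse iterations the local moments can support.

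Section 2 defines the rule. Section 3 states the upper and lower bounds, Section 4 evaluates them, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 A thresholded Chebyshev discriminant rule

We write $|v|_q$ for the $\ell_q$ norm and $\|v\|_u=\{v^T\Sigma(u)v\}^{1/2}$. The largest $\ell_2$ norm of $k$ coordinates of $v$ is $|v|_{(k)}$, and the largest operator norm of a $k\times k$ submatrix of $M$ is $\|M\|_{(k)}$. The projection onto the coordinates in $S$ is $P_S$.

The rule runs $J$ cycles of $m$ steps, so $r=mJ$ steps in all. Its other tuning parameters are integers $G\ge2$ and $s_1\le\dots\le s_J$, and a number $\epsilon\in(0,1)$. Put $k_l=2s_jG^m$ if step $l$ belongs to cycle $j$, and $k=2k_r$. With $\alpha$ the order of smoothness between breaks, let
$$Q=\begin{cases}\lceil k^{1/(2\alpha)}/\epsilon\rceil,&r=1,\\ \lceil k^{1/\alpha}/\epsilon\rceil,&r\ge2,\end{cases}\qquad\qquad N=Q\,\lceil k_1\cdots k_{r-1}/\epsilon^3\rceil. \tag{1}$$
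Split each sample into two halves, and divide $[0,1]$ into $N$ equal bins. Empty averages are set to zero. The following is done in each bin.

**Local moments.** From the first halves, let $\hat\delta$ be the difference of the two class averages in the bin. Order the first-half $X$ observations in the bin by their covariates, and form $M$ disjoint consecutive pairs, with $M$ as large as possible. Put
$$\hat\Sigma=\frac1{2M}\sum_{i=1}^M(X_{(2i)}-X_{(2i-1)})(X_{(2i)}-X_{(2i-1)})^T .$$

**Direction.** Start from $b=0$. Cycle $j$ sets $S=\operatorname{supp}b$ and then, for $i=1,\dots,m$:

1. computes $\hat g=\hat\delta-\hat\Sigma b$;
2. adds to $S$ the $s_jG^{m+1-i}$ coordinates outside $S$ at which $|\hat g|$ is largest;
3. replaces $b$ by $b+z_i^{-1}P_S\hat g$, where $z_i=\nu-\omega\cos\{(2i-1)\pi/(2m)\}$.

If $j<J$, only the $s_j$ largest coordinates of $b$ in absolute value are kept for the next cycle. The final $b$ is $\hat\beta(u)$ for all $u$ in the bin. After step $l$, the iterate has at most $k_l$ nonzero coordinates.

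**Midpoint.** Divide the bin into $\lceil\sqrt k/\epsilon\rceil$ equal sub-bins. From the second halves, let $\hat\mu(u)$ be the mean of the two class averages in the sub-bin containing $u$.

The rule assigns $(Z,U)$ to $X$ if $\{Z-\hat\mu(U)\}^T\hat\beta(U)\ge0$, and to $Y$ otherwise. It needs $r$ matrix–vector products and $O(r)$ sorts per bin. With the tunings below it runs in polynomial time.

## 3 Theory

### 3.1 Upper bound analysis

The risk of a linear rule is controlled by the relative error of its direction.

**Lemma 1.** *If $\|\hat\beta(u)-\beta(u)\|_u\le\rho\Delta(u)$ with $\rho<1$, then*
$$\hat R(u)\le\Phi\Big\{-\frac{\Delta(u)}2\sqrt{1-\rho^2}\Big\}+\min\Big[1,\frac{|\hat\beta(u)^T\{\hat\mu(u)-\mu(u)\}|}{\|\hat\beta(u)\|_u}\Big].$$

Fix an integer $\alpha\ge1$ and constants $L>0$, $\lambda>1$, $0<B\le B'$ and $0<f_0\le1$. The sparsity $\kappa\ge1$ may depend on $n$. We assume the following.

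- **(A1)** $n_1\asymp n_2$ and $p\ge n$. All covariates are independent with density $f$, and $f_0\le f\le1/f_0$.
- **(A2)** For every $u$, the eigenvalues of $\Sigma(u)$ lie in $[1/\lambda,\lambda]$, $B\le\Delta(u)\le B'$, and $|\mu_X(u)|_\infty,|\mu_Y(u)|_\infty\le L$.
- **(A3)** For every $u$, $|\beta(u)|_1\le\sqrt\kappa\,\Delta(u)$.
- **(A4)** For each entry $g$ of $\delta$, $\mu$ or $\Sigma$ there is $\tau_g\in[0,1]$ such that, on each of $[0,\tau_g)$ and $[\tau_g,1]$, the derivatives of $g$ of orders $1,\dots,\alpha$ exist and are bounded by $L$.

Let $\mathcal G(\kappa)$ be the set of $\theta=(\mu_X,\mu_Y,\Sigma,f)$ satisfying these conditions. Assumption (A3) is the sparsity condition of Jiang, Chen and Leng (2020), and their smooth setting corresponds to $\alpha=2$ with every $\tau_g=0$. Define
$$e_1=1+\frac1{2\alpha},\qquad e_r=r+\frac1\alpha\quad(r\ge2).$$

**Theorem 1.** *Fix $r\ge1$ and suppose that $\kappa^{e_r}\log p=o(n)$. The rule with one cycle of $r$ steps can be tuned so that, uniformly over $\mathcal G(\kappa)$,*
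$$E\hat R\le E_U\Phi\Big\{-\frac{\Delta(U)}2\tanh(rt)\Big\}+o(1).$$

When $\kappa$ is subpolynomial, the number of steps may grow. Put
$$\psi_n=\sqrt{(\log\kappa)^2+4t\log n}-\log\kappa .$$

**Theorem 2.** *Suppose that $\kappa=n^{o(1)}$ and $\log p=n^{o(1)}$. The rule can be tuned so that*
$$\sup_{\theta\in\mathcal G(\kappa)}(E\hat R-R)\le\exp\{-(1-o(1))\psi_n\}.$$

For bounded $\kappa$ we have $\psi_n\sim2\sqrt{t\log n}$. When $\log\kappa\gg\sqrt{\log n}$, we have $\psi_n\sim2t\log n/\log\kappa$.

The formula has a simple explanation. Step $l$ corrects an error of size $e^{-lt}$, which (A3) allows to be spread over $\kappa e^{2lt}$ coordinates. Each step multiplies the required number of bins by its sparsity. The sample is therefore exhausted at the step $r_n$ given by
$$r_n\log\kappa+tr_n^2=\log n, \tag{2}$$
and the squared error that remains is $e^{-2tr_n}=e^{-\psi_n}$.

### 3.2 Minimax lower bound

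The infima below are over all classifiers, linear or not. Let $\mathcal G_0(\kappa)$ be the part of $\mathcal G(\kappa)$ in which $U$ is uniform, the means do not depend on $u$, and $\Delta(u)\equiv B$. On $\mathcal G_0(\kappa)$ the Bayes risk is $\Phi(-B/2)$.

**Theorem 3.** *Fix $r\ge1$. Suppose that $p\ge n^2$ and $\kappa^{e_{r+1}}/n\to\infty$. Then*
$$\liminf_{n\to\infty}\ \inf\sup_{\theta\in\mathcal G_0(\kappa)}E\hat R\ \ge\ \Phi\Big\{-\frac B2\tanh(rt)\Big\}.$$

**Theorem 4.** *There is $\kappa_0=\kappa_0(\lambda,B,L)$ such that, if $\kappa_0\le\kappa=n^{o(1)}$ and $p\ge n^2$, then*
$$\inf\sup_{\theta\in\mathcal G_0(\kappa)}(E\hat R-R)\ \ge\ \exp\{-(1+o(1))\psi_n\}.$$

Both bounds hold when the means are known. In the examples for Theorem 3, $\beta(u)$ has at most $\kappa$ nonzero coordinates. In those for Theorem 4, every entry of $\Sigma$ is constant apart from at most one change of sign.

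**Corollary 1.** *Assume (A1)–(A4), $\kappa\ge\kappa_0$, $p\ge n^2$ and $\log p=n^{o(1)}$.*

*(i) The minimax excess risk $\inf\sup_{\mathcal G(\kappa)}(E\hat R-R)$ tends to zero if and only if $\kappa=n^{o(1)}$. In that case it equals $\exp\{-(1+o(1))\psi_n\}$.*

*(ii) Let $\kappa=n^{\gamma+o(1)}$, where $0<\gamma<2\alpha/(2\alpha+1)$ and $1/\gamma-1/\alpha\notin\{2,3,\dots\}$. Then*
$$\inf\sup_{\theta\in\mathcal G(\kappa)}E\hat R\ \to\ \Phi\Big\{-\frac B2\tanh(rt)\Big\},\qquad r=\max\Big\{1,\Big\lfloor\frac1\gamma-\frac1\alpha\Big\rfloor\Big\}.$$

Assumption (A4) lies between an easy case and a hopeless one.

**Remark 1 (a common break).** Suppose that all entries share one break. Use about $(n/\log p)^{1/3}$ bins. In all bins but one, the local moments have entrywise error $\varepsilon_n=O\{(\log p/n)^{1/3}\}$ with high probability. On $\{|b|_1\le\sqrt\kappa B'\}$, the function $b^T\hat\Sigma b-2b^T\hat\delta$ is then within $O(\kappa\varepsilon_n)$ of $\|b-\beta(u)\|_u^2-\Delta(u)^2$. Minimizing it gives excess risk $O(\kappa\varepsilon_n)$. The slow rates above are therefore caused by the breaks occurring at different places.

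**Remark 2 (two breaks).** If two breaks are allowed and $p\ge n^2$, the minimax error tends to $1/2$ for a bounded $\kappa$. Take $\Sigma=I$ and $\lceil n^{3/2}\rceil$ equal intervals, each with its own block of $d=\lceil B^2/L^2\rceil$ features. On that block, let the mean of one class jump from $0$ to $B/\sqrt d$ at the left end of the interval, and that of the other class at the right end. A fair coin decides which class goes first. With probability tending to one, the interval of the new point holds no training point, and then every classifier has error $1/2$.

## 4 Numerical illustration

Table 1 evaluates the limit in Corollary 1(ii) for $\alpha=2$ and $B=4$. Every model in the class has Bayes risk at most $0.023$.

| Range of $\gamma$ | $(2/11,2/9)$ | $(2/9,2/7)$ | $(2/7,2/5)$ | $(2/5,4/5)$ |
|---|---|---|---|---|
| Steps $r$ | 4 | 3 | 2 | 1 |
| $\lambda=3$ | 0.024 | 0.026 | 0.039 | 0.115 |
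| $\lambda=9$ | 0.077 | 0.121 | 0.201 | 0.330 |

*Table 1. Limiting minimax misclassification rate for $\kappa=n^\gamma$.*

The gap can be made as large as possible. Since $t\to0$ as $\lambda\to\infty$, Theorem 3 shows that for every $\gamma>0$ there are fixed $B$ and $\lambda$ for which the Bayes risk is below $0.01$ and the minimax error eventually exceeds $0.49$.

## 5 Conclusion and discussion

Entrywise regularity and pointwise sparsity give polynomial rates when the entries are smooth or break together. Once each entry has its own break, the discriminant direction can change far more often than any entry does. The sample then supports only a limited number of steps towards solving $\Sigma(u)\beta=\delta(u)$, and the condition number determines what those steps achieve. Detecting the breaks would not help: in our examples their number is known, and each location is known up to two candidates.

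The results have limits. The covariate is scalar, and the bounds are shown to match only for $p\ge n^2$ and $\log p=n^{o(1)}$. We do not determine the risk at the jumps of the staircase, or the $o(1)$ term in the exponent. The tuning uses $\kappa$ and the constants of the class. Finally, our examples have many different breaks within one row of $\Sigma$. They do not settle the model in which each feature has one change time that acts on its whole row and column.

## Appendix A

Constants $c,C>0$ depend only on the constants in (A1)–(A4) and may change from line to line. They never depend on $r$. A constant $C_m$ may also depend on $m$.

**Proof of Lemma 1.** Drop $u$, and let $b=\hat\beta$ and $e=b^T(\hat\mu-\mu)$. The two class errors are $\Phi\{-(b^T\delta/2\pm e)/\|b\|\}$. The ratio $b^T\delta/\|b\|$ equals $\Delta$ times the cosine of the angle between $b$ and $\beta$ in the inner product given by $\Sigma$. Since $\|\beta\|=\Delta$, this angle is acute and its sine is at most $\rho$. Now use that $\Phi$ is 1-Lipschitz and bounded by one. ∎

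Lemmas 2 and 4 assume that $\epsilon$ is below a small constant and that
$$n\ge Nk\epsilon^{-3}\log p. \tag{3}$$

**Lemma 2.** *There are a set $\mathcal U$ with $P(U\notin\mathcal U)\le C\epsilon$ and an event of probability at least $1-C/p$ on which the following holds. Let $u\in\mathcal U$, and let $\hat\delta,\hat\Sigma$ belong to the bin of $u$. Let $b_0=0$ and*
$$b_l=P_{S_l}\{b_{l-1}+\eta_l(\hat\delta-\hat\Sigma b_{l-1})\},$$
*for arbitrary, possibly data-dependent, sets with $|S_l|\le k_l$ and steps $0\le\eta_l\le\lambda$. Then*
$$\big|(\hat\delta-\hat\Sigma b_l)-\{\delta(u)-\Sigma(u)b_l\}\big|_{(k)}\le C^r\epsilon,\qquad 0\le l\le r-1 .$$

*Proof.* **Step 1: sampling error.** We show that with probability $1-C/p$, in every bin $I$,
$$|\hat\delta-\bar\delta|_{(k)}+\|\hat\Sigma-\bar\Sigma\|_{(k)}\le C\epsilon, \tag{4}$$
where $\bar\delta$ and $\bar\Sigma$ are averages of $\delta(\cdot)$ and $\Sigma(\cdot)$ under probability measures on $I$. Each estimate below fails with probability $O(p^{-2})$ in a given bin, and $N\le n\le p$.

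By (3) and Chernoff's bound, $I$ contains at least $ck\epsilon^{-3}\log p$ first-half points of each class. Given the bin memberships, the points of a class are i.i.d. with uniformly sub-Gaussian coordinates. Both classes have the same covariate density, so the mean of $\hat\delta$ is the $f$-weighted average $\bar\delta$ of $\delta$ over $I$. Hence $|\hat\delta-\bar\delta|_\infty\le C\epsilon/\sqrt k$.

Given the covariates, write $(X_{(2i)}-X_{(2i-1)})/\sqrt2=D_i+W_i$. Here $D_i$ is deterministic, and the $W_i$ are independent centered Gaussian vectors whose covariances are averages of two values of $\Sigma$ on $I$. Let $\bar\Sigma$ be the mean of these covariances. Bernstein's inequality, applied on $1/4$-nets of the $k$-sparse unit vectors with at most $(9p)^k$ points, gives
$$\Big\|M^{-1}\sum_iW_iW_i^T-\bar\Sigma\Big\|_{(k)}\le C(k\log p/M)^{1/2}\le C\epsilon .$$
Each coordinate of $\mu_X$ has total variation at most $C$, so $\sum_iD_{ij}^2\le C$ for every $j$. Thus $M^{-1}\sum_i(v^TD_i)^2\le Ck/M$ for every $k$-sparse unit vector $v$. By Cauchy–Schwarz, the terms involving $D_i$ contribute at most $C(k/M)^{1/2}$. This proves (4).

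**Step 2: envelopes for the entries.** Divide $[0,1]$ into $Q$ equal intervals and discard the first and the last. Let $T$ be one of the others, and let $T^*$ be its union with its two neighbors. Write $\langle g\rangle$ for the root mean square of $g$ over $T^*$.

Let $g$ be an entry of $\delta$ or $\Sigma$. By Taylor's theorem, $g$ is within $\varpi=L(3/Q)^\alpha$ on $T^*$ of a function $\tilde g$ with at most two polynomial pieces of degree below $\alpha$. Because there is only one break, a piece that meets $T$ covers at least a third of $T^*$. Equivalence of norms on polynomials therefore gives
$$\sup_T|\tilde g|+\mathrm{TV}_T(\tilde g)\le C\langle\tilde g\rangle\le C(\langle g\rangle+\varpi).$$
Put $g^\circ=\tilde g$ if $\langle g\rangle>\varpi$, and $g^\circ=0$ otherwise. In both cases
$$\sup_T|g-g^\circ|\le C\varpi,\qquad \sup_T|g^\circ|+\mathrm{TV}_T(g^\circ)\le C\langle g\rangle .$$
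This defines $\delta^\circ$ and $\Sigma^\circ$ on $T$. By (1),
$$|\delta-\delta^\circ|_{(k)}\le C\epsilon,\qquad\text{and, if } r\ge2,\quad\|\Sigma-\Sigma^\circ\|_{(k)}\le C\epsilon. \tag{5}$$
Let $A_j$ and $A_{ji}$ be the values of $\sup_T|\cdot|+\mathrm{TV}_T(\cdot)$ for $\delta^\circ_j$ and $\Sigma^\circ_{ji}$. We have $|\delta(u)|_2^2\le\lambda B'^2$, and each column of $\Sigma(u)$ has norm at most $\lambda$. Averaging over $T^*$ gives
$$\sum_jA_j^2\le C,\qquad \sum_jA_{ji}^2\le C\quad\text{for every } i. \tag{6}$$

**Step 3: most bins are good.** Define deterministic vectors by $w_0=0$ and, with $k_0=1$,
$$w_{l,j}=w_{l-1,j}+\lambda A_j+\lambda\Big(k_{l-1}\sum_iA_{ji}^2w_{l-1,i}^2\Big)^{1/2}.$$
By (6), $|w_l|_2^2\le C^lk_1\cdots k_{l-1}$. For a bin $I\subset T$, let $O_j(I)$ and $O_{ji}(I)$ be the oscillations of $\delta_j^\circ$ and $\Sigma^\circ_{ji}$ on $I$. Put
$$V(I)=\sum_jO_j(I)^2+\sum_{l=1}^{r-1}k_l\sum_{j,i}O_{ji}(I)^2w_{l,i}^2 .$$
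Since $\sum_IO_j(I)^2\le A_j^2$ and $\sum_IO_{ji}(I)^2\le A_{ji}^2$, (6) gives $\sum_IV(I)\le C^rk_1\cdots k_{r-1}$. There are at least $k_1\cdots k_{r-1}\epsilon^{-3}$ bins in $T$. So all but a fraction $\epsilon$ of them satisfy $V(I)\le C^r\epsilon^2$. Let $\mathcal U$ be the union of these bins over all $T$. Its complement has length at most $\epsilon+2/Q\le3\epsilon$.

**Step 4: comparison of iterates.** Let $u\in I\subset\mathcal U$. If $r=1$, the claim concerns only $\hat\delta-\delta(u)$, and it follows from (4), (5) and the bound on $V(I)$. Let $r\ge2$, and write
$$\hat F(b)=\hat\delta-\hat\Sigma b,\qquad F(b)=\delta(u)-\Sigma(u)b,\qquad F^\circ(b)=\delta^\circ(u)-\Sigma^\circ(u)b .$$
All three matrices have $\|\cdot\|_{(k)}\le C$. With the given sets and steps, define $b_0^\circ=0$ and $b_l^\circ=P_{S_l}\{b_{l-1}^\circ+\eta_lF^\circ(b_{l-1}^\circ)\}$. Then $|b_l^\circ|_2\le C^l$.

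Whatever the sets are, induction and Cauchy–Schwarz give $|b^\circ_{l,j}|\le w_{l,j}$. Hence, for $u'\in I$ and $l\le r-1$,
$$|\delta^\circ(u')-\delta^\circ(u)|_2+|\{\Sigma^\circ(u')-\Sigma^\circ(u)\}b_l^\circ|_2\le2V(I)^{1/2}.$$
Averaging each term over $u'$ and using (4) and (5), we obtain
$$|\hat F(b_l^\circ)-F^\circ(b_l^\circ)|_{(k)}+|F(b_l^\circ)-F^\circ(b_l^\circ)|_{(k)}\le C^r\epsilon. \tag{7}$$
The difference $b_l-b_l^\circ$ is supported on $S_l$. So (7) gives $|b_l-b_l^\circ|_2\le C|b_{l-1}-b_{l-1}^\circ|_2+C^r\epsilon$, and thus $|b_l-b_l^\circ|_2\le C^r\epsilon$ with a larger $C$. Together with (7), this proves the lemma. ∎

The iterates of Section 2 have the form required in Lemma 2. A truncation between cycles only shrinks the set $S_l$ of the preceding step.

**Lemma 3.** *Fix $u$ and consider a cycle with parameter $s=s_j$, started from a vector $b_0$ with at most $s$ nonzero coordinates. Suppose that at each step $|\hat g-\{\delta(u)-\Sigma(u)b\}|_{(k)}\le\epsilon'$. Put $\zeta=\epsilon'+\Delta(u)\sqrt{\kappa/s}$. Before truncation, the output $b_m$ satisfies*
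$$\|b_m-\beta(u)\|_u\le\Big\{\frac1{\cosh(mt)}+C_mG^{-1/2}\Big\}\|b_0-\beta(u)\|_u+C_m\zeta .$$

*Proof.* Drop $u$. Let $\beta^{(s)}$ keep the $s$ largest coordinates of $\beta$ in absolute value. Then $|\beta-\beta^{(s)}|_2\le|\beta|_1/\sqrt s\le\Delta\sqrt{\kappa/s}$.

Let $S_i$, $\hat g_i$ and $b_i$ be the set, residual and iterate of step $i$. Put $S=S_m\cup\operatorname{supp}\beta^{(s)}$, so that $|S|\le k$. The vectors $y_i=\beta^{(s)}-b_i$ are supported on $S$, and $|\hat g_i-\Sigma y_{i-1}|_{(k)}\le\lambda\zeta$.

We have $|S\setminus S_i|\le s(1+G+\dots+G^{m-i})\le2sG^{m-i}$. Each coordinate of $\hat g_i$ outside $S_i$ is dominated in absolute value by all $sG^{m+1-i}$ coordinates added at step $i$. Therefore
$$|P_{S\setminus S_i}\hat g_i|_2\le(2/G)^{1/2}|\hat g_i|_{(k)}\le\lambda(2/G)^{1/2}(|y_{i-1}|_2+\zeta).$$
Writing $\Sigma_S$ for the principal submatrix on $S$, it follows that
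$$|y_i-(I-\Sigma_S/z_i)y_{i-1}|_2\le C(G^{-1/2}|y_{i-1}|_2+\zeta).$$
So $y_m$ is within $C_m(G^{-1/2}|y_0|_2+\zeta)$ of $\prod_i(I-\Sigma_S/z_i)y_0$.

Let $T_m$ be the Chebyshev polynomial of degree $m$. Since $\nu/\omega=\cosh t$,
$$\prod_{i=1}^m(1-z/z_i)=\frac{T_m\{(\nu-z)/\omega\}}{\cosh(mt)} .$$
This is at most $1/\cosh(mt)$ in absolute value on $[1/\lambda,\lambda]$, which contains the spectrum of $\Sigma_S$. The matrix product therefore contracts the norm $(y^T\Sigma_Sy)^{1/2}$ by that factor. Replacing $\beta^{(s)}$ by $\beta$ costs $C\zeta$. ∎

**Lemma 4.** *At $u=U$, the last term in Lemma 1 has expectation at most $C\epsilon$, with the convention $0/0=0$.*

*Proof.* Condition on the first halves and fix a bin with $\hat\beta\ne0$. Let $v=\hat\beta/|\hat\beta|_2$. As $v$ is $k$-sparse, $v^T\mu_X$ and $v^T\mu_Y$ have total variation at most $C\sqrt k$. Their oscillations on the $\lceil\sqrt k/\epsilon\rceil$ sub-bins thus average at most $C\epsilon$. Given the covariates, these oscillations bound the bias of $v^T\hat\mu(u)$ whenever both classes are present in the sub-bin.

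By (3), each class has an expected count of at least $c\epsilon^{-2}$ in a sub-bin. With probability $1-C\epsilon^2$ both counts exceed half their means, and then $v^T\hat\mu(u)$ has conditional variance at most $C\epsilon^2$. Finally, $\|\hat\beta\|_u\ge\lambda^{-1/2}|\hat\beta|_2$. ∎

Lemmas 1, 2 and 4 combine as follows. If $\|\hat\beta(u)-\beta(u)\|_u\le\rho\Delta(u)$ with $\rho<1$, for all $u\in\mathcal U$ on the event of Lemma 2, then
$$E\hat R\le E_U\Phi\{-\Delta(U)\sqrt{1-\rho^2}/2\}+C(\epsilon+1/p). \tag{8}$$

**Proof of Theorem 1.** Take $J=1$, $m=r$, $s_1=\lceil\kappa G\rceil$ and $\epsilon=1/G$. By (1), the right side of (3) is at most $G^{C_m}\kappa^{e_r}\log p$. So (3) holds if $G\to\infty$ slowly enough. Apply Lemma 3 with $b_0=0$ and $\zeta\le C^r/G+B'G^{-1/2}\to0$. This gives (8) with $\rho=1/\cosh(rt)+o(1)$, for which $\sqrt{1-\rho^2}=\tanh(rt)+o(1)$. ∎

**Proof of Theorem 2.** The positive root of (2) is $r_n=\psi_n/(2t)$. It satisfies $r_n\to\infty$ and $r_n\le(\log n/t)^{1/2}$.

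Fix $\eta\in(0,1)$, and fix $m$ so large that $q=7\lambda e^{-mt}<1$. Let $G\ge49\lambda$ be a large constant depending on $m$. Put
$$J=\lfloor(1-\eta)r_n/m\rfloor,\qquad s_j=\lceil G\kappa q^{-2j}\rceil,\qquad \epsilon=e^{-C_mr}.$$
The last constant is chosen so that $\epsilon\le q^{2J}$ and the bound in Lemma 2 is at most $BG^{-1/2}q^J$. Since $\log k_l\le\log\kappa+2tl+C_m$, the logarithm of the right side of (3) is at most
$$r\log\kappa+tr^2+C_m(r+\log\kappa)+\log\log p\le(1-\eta+o(1))\log n .$$
Hence (3) holds for large $n$.

Work on the event of Lemma 2, with $u\in\mathcal U$. We show by induction that cycle $j$ starts with error at most $q^{j-1}\Delta$ and ends with error at most $q^j\Delta$. The first cycle starts from $b=0$, with error $\Delta$. In cycle $j$ we have $\zeta\le2G^{-1/2}q^j\Delta$. For $G$ large, Lemma 3 gives
$$\|b_m-\beta\|_u\le3e^{-mt}q^{j-1}\Delta=\frac{3}{7\lambda}q^j\Delta .$$
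The truncation $b'$ of $b_m$ is at least as close to $b_m$ in $\ell_2$ as $\beta^{(s_j)}$ is. So $|b'-\beta|_2\le2|b_m-\beta|_2+|\beta-\beta^{(s_j)}|_2$, and
$$\|b'-\beta\|_u\le\{6/7+(\lambda/G)^{1/2}\}q^j\Delta\le q^j\Delta .$$

Thus (8) holds with $\rho=q^J$. Since $1/p\le1/n$,
$$E\hat R-R\le C(q^{2J}+1/n)=\exp\Big[-\Big\{(1-\eta)\Big(1-\frac{\log(7\lambda)}{mt}\Big)+o(1)\Big\}\psi_n\Big].$$
Now let $\eta\to0$ and $m\to\infty$ slowly enough. ∎

**The hypotheses for the lower bounds.** In the rest of the Appendix, $r\ge1$ and $Q\ge1$ are free integers, and $d_0,\dots,d_r\ge4$ are powers of two with
$$p\ge(r+1)Qd_0\cdots d_r. \tag{9}$$

Build a tree of depth $r$. The root has $Qd_0/4$ children, and a node of depth $1\le l<r$ has $d_l/4$ children. The number of leaves is $N_*=Q\prod_{l<r}(d_l/4)$. The root receives the interval $[0,1)$, and each node's interval is divided into equal half-open intervals for its children. A node is *active* at $u$ if its interval contains $u$. The active nodes form a path from the root to a leaf. All functions are extended to $u=1$ by continuity.

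Each node $v$ of depth $l$ owns a separate block of $d_l$ coordinates, which (9) permits. Equip the block with the Sylvester–Hadamard orthonormal basis, whose entries are $\pm d_l^{-1/2}$, and let $x_v$ be the constant basis vector.

Each non-root node $v$ gets a label $h_v$, which is a nonconstant basis vector of its parent's block. Children of a non-root node get distinct labels. At the root, set aside three disjoint groups of $d_0/4$ labels. The children whose intervals lie in $[(i-1)/Q,i/Q)$ get distinct labels from group $i\bmod3$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and vanishes outside $(-1,2)$. For a non-root node $v$ whose interval lies in $[(i-1)/Q,i/Q)$, put $\chi_v(u)=\chi(Qu-i+1)$. Then $\chi_v=1$ while $v$ is active. At any $u$, the nodes with $\chi_v(u)\ne0$ have distinct labels.

The unknown parameters are vectors $\xi_v$, one for each leaf, supported on its block and with entries $\pm d_r^{-1/2}$. For the other nodes put $\xi_v=x_v$. With $v'$ the parent of $v$, let
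$$M_v(u)=\begin{cases}-x_vh_v^T&\text{before the interval of } v,\\ \xi_vx_{v'}^T&\text{on that interval},\\ x_vh_v^T&\text{after it.}\end{cases}$$
Let $\pi_0=\pi_r=1/2$ and $\pi_l=1$ otherwise, and put $a_l=(4\pi_{l-1}\pi_l)^{-1/2}\le1$. Let $U$ be uniform, and set
$$\Sigma(u)=\nu I-\omega\sum_{v\ne\text{root}}a_{\text{depth}(v)}\chi_v(u)\{M_v(u)+M_v(u)^T\},\qquad \mu_X=-\mu_Y=\frac B2\sqrt{\tanh(rt)}\,x_{\text{root}}. \tag{10}$$

Every entry of $M_v$ changes sign at most once and is otherwise constant. Different nodes affect different entries of $\Sigma$. So each entry of $\Sigma$ has at most one break, and elsewhere its derivatives of orders $1,\dots,\alpha$ are bounded by $CQ^\alpha/\min_ld_l$. If $Q=1$, these derivatives vanish.

Let $\Sigma_0(u)$ be the matrix (10) with the term of the active leaf removed. It does not depend on the unknown parameters.

**Lemma 5.** *Fix $u$, and let $v_0,\dots,v_r$ be the active path.*

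*(i) The eigenvalues of $\Sigma(u)$ and $\Sigma_0(u)$ lie in $[1/\lambda,\lambda]$.*

*(ii) $\Delta(u)=B$ and $\beta(u)=\sum_l\beta_l\xi_{v_l}$. The numbers $\beta_l$ do not depend on $u$ or on the unknown parameters. They satisfy $0<\beta_l\le Ce^{-lt}$ and $\beta_r\ge ce^{-rt}$.*

*(iii) $\{\delta^T\Sigma_0(u)^{-1}\delta\}^{1/2}=B\tanh(rt)$.*

*Proof.* Consider the vectors $\xi_{v_0},\dots,\xi_{v_r}$, together with the pairs $x_v,h_v$ of the inactive nodes with $\chi_v(u)\ne0$. They are orthonormal. Each pair spans an invariant plane on which the eigenvalues lie in $[\nu-\omega,\nu+\omega]=[1/\lambda,\lambda]$. On the orthogonal complement of all these vectors, $\Sigma(u)=\nu I$.

On the span of the path, $\Sigma(u)$ has the tridiagonal matrix
$$\Gamma=\Pi^{1/2}(\nu I-\omega K)\Pi^{-1/2},\qquad\Pi=\operatorname{diag}(\pi_0,\dots,\pi_r),$$
where $K$ is the transition matrix of simple random walk on $\{0,\dots,r\}$ reflected at both ends. The eigenvalues of $K$ lie in $[-1,1]$. For $\Sigma_0(u)$, the matrix $\Gamma$ is replaced by the direct sum of its leading $r\times r$ block $\Gamma'$ and the scalar $\nu$. This proves (i).

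Recall that $\nu=\omega\cosh t$ and $\omega\sinh t=1$. Hence $\nu I-\omega K$ maps the vector $(\cosh\{(r-l)t\})_{l=0}^r$ to $(\sinh(rt),0,\dots,0)^T$. Therefore
$$(\Gamma^{-1})_{l0}=\sqrt{2\pi_l}\,\frac{\cosh\{(r-l)t\}}{\sinh(rt)} .$$
In particular $(\Gamma^{-1})_{00}=\coth(rt)$. Since $\delta=B\sqrt{\tanh(rt)}\,\xi_{v_0}$, (ii) follows.

Likewise, the leading $r\times r$ block of $\nu I-\omega K$ maps $(\sinh\{(r-l)t\})_{l=0}^{r-1}$ to $(\cosh(rt),0,\dots,0)^T$. So $(\Gamma'^{-1})_{00}=\tanh(rt)$, which gives (iii). ∎

For fixed $u$, the matrix $\Sigma(u)$ depends on the parameters only through the vector $\xi$ of the active leaf. Let $\varphi_\xi$ and $\varphi_0$ be the densities of $N(0,\Sigma(u))$ and $N(0,\Sigma_0(u))$. The Hermite computation in the next lemma is of a standard kind; compare Diakonikolas, Kane and Stewart (2017).

**Lemma 6.** *There are a number $\varrho$ with $1-\varrho^2\ge\lambda^{-2}$ and a linear function $A(z)$ of the coordinates outside the active leaf's block, both free of $\xi$, such that $A$ is standard normal under $\varphi_0$ and*
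$$\varphi_\xi(z)/\varphi_0(z)=\Lambda_\varrho\{A(z),\xi^Tz/\sqrt\nu\}.$$
*Here $\Lambda_\varrho$ is the ratio of the standard bivariate normal densities with correlations $\varrho$ and $0$. Moreover,*
$$\mathrm{KL}(\varphi_\xi,\varphi_0)\le\log\lambda,\qquad \int\frac{\varphi_\xi\varphi_{\xi'}}{\varphi_0}-1\le\lambda^2|\xi^T\xi'| .$$

*Proof.* The outside coordinates have the same law under both densities. Under $\varphi_0$, the leaf's block is $N(0,\nu I)$ and independent of them. Under $\varphi_\xi$, the cross-covariance is $-\omega a_r\xi x_{v_{r-1}}^T$, which has rank one. So the conditional law of the block is $N\{\varrho\sqrt\nu A\xi,\ \nu(I-\varrho^2\xi\xi^T)\}$, with $\varrho$ and $A$ free of $\xi$. This gives the density ratio.

The conditional covariance is a Schur complement of $\Sigma(u)$. Hence $\nu(1-\varrho^2)\ge1/\lambda$, and $\nu\le\lambda$ gives the bound on $\varrho$. The divergence equals $-\frac12\log(1-\varrho^2)$.

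Mehler's formula states that $\Lambda_\varrho(x,y)=\sum_{j\ge0}\varrho^jH_j(x)H_j(y)$, where the $H_j$ are the orthonormal Hermite polynomials. The integral therefore equals $\sum_j(\varrho^2\xi^T\xi')^j=(1-\varrho^2\xi^T\xi')^{-1}$, which gives the last bound. ∎

**Proof of Theorem 3.**

*Step 1: choice of parameters.* Let every $d_l$ equal $d$, the largest power of two not exceeding $\min\{c_1\kappa/(r+1),\,n^{3/(2e_{r+1})}\}$. Let $Q=\lfloor c_1d^{1/\alpha}\rfloor$. For a small constant $c_1$ and large $n$, conditions (9), (A2) and (A4) hold. By Lemma 5, $|\beta(u)|_1\le C\sqrt d\le B\sqrt\kappa$ and $|\beta(u)|_0\le\kappa$. So all the hypotheses lie in $\mathcal G_0(\kappa)$. For fixed $r$, $N_*d$ has order $d^{e_{r+1}}$, and hence $N_*d/n\to\infty$.

*Step 2: the data say little about a leaf.* Give the signs of all leaves independent uniform priors. Fix $u$, let $\xi$ be the vector of its active leaf, and let $\mathcal D$ denote the training data.

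Given the covariates and the other leaves, only the observations in this leaf's interval have a law that depends on $\xi$. Their expected number is $n/N_*$. By Lemma 6, the law of each is within divergence $\log\lambda$ of a law free of $\xi$. So the mutual information satisfies $I(\xi;\mathcal D)\le(n/N_*)\log\lambda$.

Let $\xi'$ be a conditionally independent draw from the posterior of $\xi$. Then $I(\xi;\xi')\le I(\xi;\mathcal D)$. If $\xi$ and $\xi'$ were independent, $\sqrt d\,\xi^T\xi'$ would be a normalized Rademacher sum, and $\exp\{d(\xi^T\xi')^2/4\}$ would have mean at most $\sqrt2$. The inequality $E_Pg\le\mathrm{KL}(P,P')+\log E_{P'}e^g$ therefore gives
$$E(\xi^T\xi')^2\le\frac4d\Big(\frac{n\log\lambda}{N_*}+\log\sqrt2\Big)\to0. \tag{11}$$

*Step 3: the risk.* Let $\bar\varphi$ be the posterior mean of $\varphi_\xi$. Given $\mathcal D$ and $U=u$, the two class densities of the new point are $\bar\varphi(z\mp\delta/2)$. Against the densities $\varphi_0(z\mp\delta/2)$, every classifier has error at least $\Phi\{-B\tanh(rt)/2\}$, by Lemma 5(iii). Passing from $\varphi_0$ to $\bar\varphi$ changes the error by at most their total variation distance. By Lemma 6 and (11),
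$$E\,\mathrm{TV}(\bar\varphi,\varphi_0)\le\frac12\Big(E\int\frac{\bar\varphi^2}{\varphi_0}-1\Big)^{1/2}\le\frac\lambda2\big(E|\xi^T\xi'|\big)^{1/2}\to0,$$
uniformly in $u$. Integrate over $u$, and bound the supremum from below by the prior average. ∎

**Proof of Theorem 4.**

*Step 1: choice of parameters.* Fix $\eta\in(0,1/4)$, and take $Q=1$ and $r=\lceil(1+\eta)r_n\rceil$. Let $d_l$ be the largest power of two not exceeding $c_1\kappa e^{2lt}/(l+1)^4$. For a small constant $c_1$, Lemma 5 gives
$$|\beta(u)|_1\le C\sum_le^{-lt}\sqrt{d_l}\le B\sqrt\kappa .$$
Since $\inf_le^{2lt}/(l+1)^4>0$, we may choose $\kappa_0$ so that every $d_l\ge\max(4,B^2/L^2)$.

By (2), and because $r\log r=o(\log n)$,
$$\log N_*=r\log\kappa+tr^2+o(\log n)\ge(1+\eta+o(1))\log n,$$
$$\log\{(r+1)d_0\cdots d_r\}\le\{(1+\eta)^2+o(1)\}\log n .$$
So for large $n$ we have $N_*\ge2n$, condition (9) holds, and the hypotheses lie in $\mathcal G_0(\kappa)$.

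Let $\xi_v=\pm x_v$, with independent fair signs over the leaves. Fix $u$, with active leaf $v$. With probability at least $1/2$, no training covariate falls in the interval of $v$. On that event the sign of $\xi_v$ remains uniform given the data.

*Step 2: no classifier suits both signs.* We use a two-point comparison of excess risks, in the spirit of Azizyan, Singh and Wasserman (2013) and Cai and Zhang (2019). The class densities are $\varphi_\xi(z)\exp(\pm\beta^Tz/2-B^2/8)$. So the excess risk of a classifier at $u$ is at least
$$\frac12e^{-B^2/8}\int|\beta^Tz|\,1\{\text{the classifier and the Bayes rule differ at } z\}\,\varphi_\xi(z)\,dz. \tag{12}$$
Under the two signs, $\beta^Tz=T(z)\pm\beta_rx_v^Tz$, where $T(z)=\sum_{l<r}\beta_lx_{v_l}^Tz$. Let
$$\mathcal E=\{z:\ |T(z)|\le\beta_r/2,\ \ |A(z)|\le1,\ \ 1\le x_v^Tz\le2\}.$$
On $\mathcal E$ the two Bayes rules disagree. For both signs, $|\beta^Tz|\ge\beta_r/2$ there, and $\varphi_\xi\ge c\varphi_0$ by Lemma 6.

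Under $\varphi_0$, the variable $x_v^Tz$ is $N(0,\nu)$ and independent of $(T,A)$, and $\operatorname{Var}T\le C$. For a centered Gaussian pair, Šidák's (1967) inequality states that $P(|T|\le x,|A|\le y)\ge P(|T|\le x)P(|A|\le y)$. Since $\beta_r\le C$, it follows that $\int_{\mathcal E}\varphi_0\ge c\beta_r$.

By (12), the excess risks under the two signs sum to at least $c\beta_r^2\ge ce^{-2rt}$. Averaging over the data, the prior and $u$ gives
$$\inf\sup_{\mathcal G_0(\kappa)}(E\hat R-R)\ge ce^{-2rt}=\exp\{-(1+\eta+o(1))\psi_n\}.$$
As $\eta$ is arbitrary, the theorem follows. ∎

**Proof of Corollary 1.** If $\kappa=n^{o(1)}$, Theorems 2 and 4 give the rate in (i), and $\psi_n\to\infty$. Otherwise $\kappa\ge n^\gamma$ along a subsequence, for some $\gamma>0$. Theorem 3 with $r>1/\gamma$ then bounds the excess risk away from zero along that subsequence, because $\tanh(rt)<1$. In (ii), the stated $r$ satisfies $\gamma e_r<1<\gamma e_{r+1}$. So Theorems 1 and 3 both apply, and $\Delta(U)\ge B$ gives the limit. ∎
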